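# Sharp limits for locating a change disc on spheres of any dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A disc-shaped region of changed mean on the sphere $\mathbb S^{d-1}$ can be located by maximising a CUSUM statistic. The existing guarantee for this estimator involves the factor $d\log n$, whereas the existing lower bound involves only $d$. We determine the correct factor, including its constant. Suppose that the $n$ design points are independent with a density bounded above and below, the noise is Gaussian with variance $\sigma^2$, and the two mean levels are known and differ by $\theta=O(\sigma)$. As $\eta=d\sigma^2/(n\theta^2)\to0$, along any sequence of dimensions $d\ge2$, the minimax risk over all discs is asymptotic to
$$\frac{\sigma^2}{n\theta^2}\bigl\{2\log(1/\eta)+d\log\log(1/\eta)\bigr\}.$$
This is also the critical mass of a disc, below which no estimator improves asymptotically on reporting the empty set. For the same designs and $n/d\to\infty$, the largest squared CUSUM statistic of pure noise is asymptotic to $\sigma^2\{2\log(n/d)+d\log\log(n/d)\}$. We deduce the sharp threshold of the CUSUM estimator, which is optimal when $\theta/\sigma$ is fixed.

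## 1 Introduction

Responses indexed by directions arise in climatology, astronomy and the analysis of normalised covariates. A basic task is to find the directions in which the mean response is abnormal. Su, Chen and Wang [15] formulated this as change region detection on the sphere and proposed the CRISP estimator, which for a single region maximises a CUSUM statistic.

For a disc containing a fraction $\tau\le1/2$ of $n$ arbitrary design points, with jump $\theta$ and noise variance $\sigma^2$, they bound its loss by a multiple of $\sigma^2d\log n/(n\tau\theta^2)$, provided that $n\tau\theta^2/\sigma^2$ exceeds a multiple of $d\log n$. For the uniform design, they prove that the minimax risk over all discs is at least a multiple of $d\sigma^2/(n\theta^2)$. We ask how far these statements can be improved.

The logarithm is well understood in fixed dimension. The critical energy for detecting a small region of regular shape and mass $\tau$ is $2\log(1/\tau)$ [1, 2]. The squared scan statistic over intervals grows like $2\log n$ [14], and a logarithm in the risk of estimating an interval is the price of allowing short intervals [4].

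In growing dimension the picture is less complete. Rates for change planes are known up to logarithmic factors [11]. In classification by half-spaces, the full logarithmic factor of the Vapnik–Chervonenkis (VC) bound is necessary under the worst design distribution [9]; see [7] for recent results on uniform convergence. By contrast, no logarithm is needed for noiseless hemispheres under the uniform distribution [8]. These results do not determine the cost of searching over discs of all sizes.

We show that, for random designs with density bounded above and below and for bounded $\theta/\sigma$, the critical energy for locating a disc of small mass $\tau$ is
$$2\log(1/\tau)+d\log\log(1/\tau).$$
This gives the exact asymptotic minimax risk (Theorems 1 and 2). The lower bound of [15] is too small by an unbounded factor, and the VC order $d\log(1/\tau)$ is correct only for bounded $d$. We then find the first-order behaviour of the CUSUM statistic under pure noise and the sharp threshold of CRISP (Theorems 3 and 4).

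The proofs use several existing ideas. An iterated logarithm of the same origin appears in stochastic geometry: for $\log n\ll d\ll n$, the logarithm of the expected number of facets of a random spherical polytope is asymptotic to $(d/2)\log\log(n/d)$ [3]. We combine the formula behind that result [10] with the subsampling proof of the shallow packing lemma [6, 12]. This yields global and local entropy bounds whose leading term is sharp uniformly in $d$. The transition in Theorem 2 is of the all-or-nothing type established for nearly orthogonal Gaussian signals in [13].

Section 2 gives the model and the results. Appendix A contains their proofs, and Appendix B contains two geometric lemmas.

### 1.1 Notation

Let $\lambda$ be the uniform probability measure on $\mathbb S^{d-1}$, $d\ge2$, and let $\mathrm{Geo}$ denote geodesic distance. A disc is a set $\{x\in\mathbb S^{d-1}:x^\top\alpha\ge\beta\}$ with centre $\alpha\in\mathbb S^{d-1}$. We write $\mathcal S$ for the discs with $\beta\in[0,1]$ and $\overline{\mathcal S}$ for those with $\beta\in[-1,1]$. Both classes have VC dimension at most $d+1$.

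The empirical measure of the design is $P_n$. The *trace* of a disc on a finite set is its intersection with that set. The notation $x\asymp y$ means that $x/y$ lies between two positive universal constants. Finally,
$$H(t):=\log(1/t)+\frac d2\log\log(e/t),\qquad 0<t\le1,$$
and $H(t):=0$ for $t>1$. The function $H$ is nonincreasing.

## 2 Sharp limits for a single change disc

Let $X_1,\dots,X_n$ be independent with law $P$ on $\mathbb S^{d-1}$. For an unknown $R\in\mathcal S$, we observe these points and
$$Y_i=\mu^{(1)}\mathbb 1\{X_i\in R\}+\mu^{(0)}\mathbb 1\{X_i\notin R\}+\varepsilon_i,\tag{1}$$
where the $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, independent of the design. Put $\theta=|\mu^{(1)}-\mu^{(0)}|$. We assume that, for a fixed $b\ge1$,
$$b^{-1}\le dP/d\lambda\le b\qquad\text{and}\qquad 0<\theta/\sigma\le b.\tag{2}$$
All limits are as $n\to\infty$. The dimension, the design law, the mean levels, $\sigma$ and $R$ may depend on $n$.

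We use the two losses of [15],
$$L(\hat R,R)=\min\{P(\hat R\triangle R),P(\hat R\triangle R^{\mathrm c})\},\qquad L_n(\hat R,R)=\min\{P_n(\hat R\triangle R),P_n(\hat R\triangle R^{\mathrm c})\}.$$
Define
$$N=\frac{n\theta^2}{\sigma^2},\qquad \eta=\frac dN,\qquad \tau_*=\frac{2H(\eta)}N,\qquad \mathcal S_\tau=\{R\in\mathcal S:P(R)=\tau\}.$$

### 2.1 The minimax risk

In this subsection the mean levels and $\sigma$ are known. Infima are over all set-valued estimators, whose output need not be a disc.

**Theorem 1.** *Assume (1) and (2). If $\eta\to0$, then*
$$\inf_{\hat R}\sup_{R\in\mathcal S}\mathbb E L(\hat R,R)=(1+o(1))\,\frac{\sigma^2}{n\theta^2}\bigl\{2\log(1/\eta)+d\log\log(1/\eta)\bigr\}.$$

For $P=\lambda$, the left-hand side is the risk that [15, Proposition 7] bounds below by a multiple of $\eta$. The right-hand side is asymptotic to $\tau_*$, and $\tau_*/\eta\to\infty$. The iterated logarithm dominates as soon as $d\ge\log(1/\eta)$. The leading constant does not depend on the design density.

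The second term has a geometric explanation. When $\log(1/\tau)\le d$, two discs of small mass $\tau$ become nearly disjoint once their centres are a large multiple of $\{\log(1/\tau)\}^{-1/2}$ apart. There are therefore roughly $\{\log(1/\tau)\}^{d/2}$ essentially different discs of that mass, although at most $1/\tau$ of them can be pairwise disjoint.

The upper bound uses a thresholded likelihood estimator. Fix $\kappa\in(0,1)$. Let $\mathcal N$ be a maximal subset of $\mathcal S$ with $\lambda(A\triangle B)\ge\eta$ for distinct $A,B\in\mathcal N$. Set
$$\ell(A)=\frac1{2\sigma^2}\sum_{i:X_i\in A}\bigl\{(Y_i-\mu^{(0)})^2-(Y_i-\mu^{(1)})^2\bigr\},\qquad \check R\in\operatorname*{argmax}_{A\in\mathcal N}\ell(A).$$
Let $\tilde R=\check R$ if $\ell(\check R)\ge(1+\kappa/2)H(\eta)$, and let $\tilde R=\emptyset$ otherwise.

**Theorem 2.** *Assume (1) and (2), fix $\kappa\in(0,1)$ and let $\eta\to0$.*

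*(a) If $0<\tau\le(1-\kappa)\tau_*$, then*
$$\inf_{\hat R}\sup_{R\in\mathcal S_\tau}\mathbb EL(\hat R,R)=(1+o(1))\tau,$$
*and the same holds with $L_n$ in place of $L$.*

*(b) There is a constant $C$, depending only on $b$ and $\kappa$, such that for all large $n$ and all $R\in\mathcal S$,*
$$\mathbb EL(\tilde R,R)\le P(R)\,\mathbb 1\{P(R)<(1+\kappa)\tau_*\}+C\eta.$$

*(c) The test that declares a change when $\tilde R\ne\emptyset$ has vanishing type I error, and vanishing type II error uniformly over $P(R)\ge(1+\kappa)\tau_*$. If $0<\tau\le(1-\kappa)\tau_*$ and also $\eta\le d^{-1-\kappa}$, then for every test the type I error and the largest type II error over $\mathcal S_\tau$ sum to at least $1-o(1)$.*

Thus the risk grows like $\tau$ until the mass reaches $\tau_*$, and then falls to $O(\eta)=o(\tau_*)$. Theorem 1 follows from (a) and (b) by letting $\kappa\downarrow0$.

Some restriction on $\eta$ is needed in the last part of (c). If $\eta\ge1/d$, then $N\tau_*^2\to\infty$. The sample mean then detects a disc of mass $\tau_*/2$, although by (a) that disc cannot be located.

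### 2.2 The CUSUM estimator

For $Z\in\mathbb R^n$, the CUSUM statistic of [15] can be written as $\mathcal T_A(Z)=\langle\psi_A,Z\rangle$, where
$$\psi_A=\frac{\bigl(\mathbb 1\{X_i\in A\}-P_n(A)\bigr)_{i\le n}}{\sqrt{nv_A}},\qquad v_A=P_n(A)P_n(A^{\mathrm c}),$$
and $\psi_A=0$ if $v_A=0$. The single-region CRISP estimator is any
$$\hat R_{\mathrm C}\in\operatorname*{argmax}_{A\in\mathcal S}|\mathcal T_A(Y)|.$$
It uses no knowledge of the parameters. Its threshold is determined by the largest statistic that noise alone can produce.

**Theorem 3.** *If $b^{-1}\le dP/d\lambda\le b$ and $n/d\to\infty$, then*
$$\frac{\max_{A\in\mathcal S}\mathcal T_A(\varepsilon)^2}{\sigma^2\{2\log(n/d)+d\log\log(n/d)\}}\to1\quad\text{in probability}.$$

A union bound over all traces gives the order $d\log(n/d)$. The iterated logarithm in Theorem 3 does not come from a maximum over many scales: the proof attains it with discs of a single mass.

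**Theorem 4.** *Assume (1) and (2), fix $\kappa\in(0,1)$, and let $n/d\to\infty$. Write $\tau=P(R)$.*

*(a) If $N\tau(1-\tau)\ge(1+\kappa)\,2H(d/n)$, then*
$$L_n(\hat R_{\mathrm C},R)=O_{\mathbb P}\Bigl(\frac{d\sigma^2}{n\theta^2}\Bigr).$$

*(b) If $N\tau(1-\tau)\le(1-\kappa)\,2H(d/n)$ and $n\tau/d\to\infty$, then*
$$L_n(\hat R_{\mathrm C},R)\ge(1-o_{\mathbb P}(1))\min(\tau,1-\tau).$$

Under (2), part (a) replaces the signal condition of [15, Theorem 1] by a sharp one. It also removes the factor $\tau^{-1}\log n$ from the loss, as a bound in probability.

When $\theta/\sigma$ is fixed, $H(d/n)/H(\eta)\to1$. Theorems 2(a) and 4(a) then show that CRISP has the optimal threshold among all estimators, including the constant.

For shrinking jumps the comparison depends on the dimension. Take $\theta/\sigma=n^{-a}$ with $0<a<1/2$. For fixed $d$, the threshold of CRISP is too large by the factor $1/(1-2a)$, in line with the known behaviour of unpenalised scans [5]. For $\log n\le d\le n^{a'}$ with fixed $a'<1-2a$, we again have $H(d/n)/H(\eta)\to1$, so this inefficiency disappears.

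### 2.3 Scope and extensions

The upper bound of [15] applies to arbitrary fixed designs and general VC classes. Ours rely on the geometry of discs and on a random design satisfying (2). We do not treat unbounded $\theta/\sigma$ or several change regions. Both estimators above use an exhaustive search, and we make no claim about attaining the thresholds in time polynomial in $d$.

## Appendix A. Proofs of the main results

We take $\sigma=1$, $\mu^{(0)}=0$ and $\mu^{(1)}=\theta$ without loss of generality. Positive constants $c,C$ may change from line to line. They depend only on $b$ and on any quantities shown as subscripts.

The following facts hold as $t\to0$, uniformly in $d\ge2$:
$$H(t)/d\to\infty,\qquad H(t)\le d\log(1/t),\qquad \frac{H(t')}{H(t)}\to1\ \text{ if }\ \frac{\log t'}{\log t}\to1.\tag{3}$$
Put $H_*=H(\eta)$ and $H_n=H(d/n)$. When $\eta\to0$, (3) gives $\tau_*=\eta^{1+o(1)}$ and $H(\tau_*)\sim H_*$.

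### A.1 Proof of Theorems 1 and 2

We begin with the entropy bounds used in all the upper bounds. Call a family $\delta$-separated for a measure $Q$ if $Q(A\triangle B)\ge\delta$ for distinct members. Let $M_Q(t,\delta)$ be the largest size of such a family within $\{A\in\overline{\mathcal S}:Q(A)\le t\}$. Let $M_Q^{R,K}(t,\delta)$ be the corresponding size within
$$\{A\in\overline{\mathcal S}:Q(A\triangle R)\le t,\ Q(A\cap R)\ge t/K\}.$$

**Proposition 5.** *Let $R\in\mathcal S$, $K\ge1$ and $0<\delta\le t\le1$.*

*(a) If $nt\ge32d$, then $\mathbb EM_{P_n}(t,\delta)\le\{Ct/\max(\delta,d/n)\}^d\,e^{H(t)}$.*

*(b) If $nt\ge32Kd$, then $\mathbb EM^{R,K}_{P_n}(t,\delta)\le(C_Kt/\delta)^d$.*

*(c) We have $M_P(t,\delta)\le(Ct/\delta)^de^{H(t)}$ and $M_P^{R,K}(t,\delta)\le(C_Kt/\delta)^d$.*

*Proof.* We use Haussler's packing lemma in the following form [6, 12]. Let $\mathcal F$ be a family of subsets of an $n$-point set, with VC dimension at most $V$, whose members differ pairwise in at least $\delta n$ points. If $S$ is a uniformly random subset of size $m\ge\min(n,8V/\delta)$, then
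$$|\mathcal F|\le2\,\mathbb E_S|\{A\cap S:A\in\mathcal F\}|.\tag{4}$$
We prove (b) first.

**Step 1: subsampling.** Let $m=\min(n,\lceil32Kd/\delta\rceil)$, so that $mt\ge32Kd$. Let $S$ be a random $m$-subset of the design. Call a trace $E\subseteq S$ *regular* if
$$|E\triangle(R\cap S)|\le8mt\qquad\text{and}\qquad|E\cap R|\ge mt/(2K).$$
Let $G(S)$ be the number of regular traces of discs on $S$.

Given the design, let $\mathcal F$ attain $M^{R,K}_{P_n}(t,\delta)$. By the Markov and Chebyshev inequalities, each member has an irregular trace with probability at most $1/8+4K/(mt)\le1/4$. Thus (4) gives $|\mathcal F|\le2\{|\mathcal F|/4+\mathbb E_SG(S)\}$, and so
$$\mathbb EM^{R,K}_{P_n}(t,\delta)\le4\,\mathbb EG(S).$$
Unconditionally, $S$ is an independent sample of size $m$ from $P$.

**Step 2: counting traces.** Almost surely, no $d+1$ points of $S$ lie on a hyperplane. The pairs $(\alpha,\beta)\in\mathbb R^{d+1}$ that strictly separate a given trace from the rest of $S$ form a nonempty open cone with pointed closure. Exactly $d$ constraints are active on an extreme ray of that closure. Hence, apart from some $d$ points, the trace agrees with one of the two discs whose boundary passes through those points.

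Let $\nu$ be the law of such a disc, as in Lemma 7. Summing over the $d$ points, their memberships and the two sides gives
$$\mathbb EG(S)\le2^{d+1}\binom md\int w(B)\,\nu(dB).\tag{5}$$
Here $w(B)$ is the probability that, among $m-d$ independent points, at most $8mt$ fall in $B\triangle R$ and at least $mt/(4K)$ fall in $B\cap R$. We have used $mt/(2K)-d\ge mt/(4K)$.

**Step 3: integration.** Write $P(B\triangle R)=ut$ and $P(B\cap R)=vt$. Since $m-d\ge m/2$, the first event has probability at most $\exp\{8mt-(1-e^{-1})mtu/2\}$. This is at most $e^{-du/8}$ for $u\ge64$. Since $mt/(4K)\ge8d$, the Chernoff bound shows that the second event has probability at most $\min(1,4eKv)^{8d}$. Taking the geometric mean,
$$w(B)\le e^{4d-ud/16}\min(1,4eKv)^{4d}.$$

Discs with $v=0$ contribute nothing. Group the others by the least integers $i,j\ge0$ with $u\le2^i$ and $v\ge2^{-j}$. By Lemma 7(b), each group has $\nu$-measure at most $(Ct)^d4^{id}2^{jd}$. Therefore
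$$\int w\,d\nu\le(C_Kt)^d\sum_{i\ge0}\bigl(4^ie^{-2^i/32}\bigr)^d\sum_{j\ge0}2^{-3jd}\le(C_Kt)^d.$$
Now (b) follows from (5), because $\binom md\le(em/d)^d$ and $m/d\le C_K/\max(\delta,d/n)$.

For (a), repeat the argument with $K=1$ and $R=\emptyset$, omitting every condition on the intersection. By Lemma 7(a), the group with $u\le2^i$ has measure at most $(Ct2^i)^de^{H(t)}$, which gives the result.

For (c), fix $d$, $P$ and a finite family satisfying the conditions for $P$. Draw an auxiliary sample whose size tends to infinity. Almost surely, the family eventually satisfies the empirical conditions with $(t,\delta,K)$ replaced by $(\min(2t,1),\delta/2,4K)$. Fatou's lemma and (a), (b) finish the proof. ∎

*Proof of Theorem 2(a).* The empty set has risk at most $\tau$ for both losses, so only the lower bound needs proof.

Let $R_\alpha$ be the disc with centre $\alpha$ and $P$-mass $\tau$. It lies in the concentric disc of $\lambda$-mass $b\tau$. With $\gamma=\gamma(b\tau)$ as in Lemma 6, that lemma gives
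$$P(R_\alpha\cap R_{\alpha'})\le b^2\tau\exp\Bigl\{-\frac{\mathrm{Geo}(\alpha,\alpha')^2}{64\gamma^2}\Bigr\},\qquad \gamma^{d-1}=e^{-(1+o(1))H(\tau)}.\tag{6}$$
Note that $H(\tau)\ge(1+o(1))H_*$.

Draw $\alpha\sim\lambda$ and take $R=R_\alpha$. The likelihood ratio with respect to pure noise is $e^{\ell(R)}$. Given $\alpha$, the variable $\ell(R)$ has mean $N\tau/2\le(1-\kappa)H_*$ and variance at most $CH_*$. Hence, with $h=(1-\kappa/2)H_*$,
$$\mathbb P\{\ell(R)>h\}\to0.\tag{7}$$

Let $\alpha'$ be drawn from the posterior distribution of $\alpha$. If the same rule is applied to pure noise, its output is independent of $\alpha$. A disc of radius $\phi$ has $\lambda$-mass at most $\phi^{d-1}$. A change of measure therefore gives, for every fixed $\xi>0$,
$$\mathbb P\{\mathrm{Geo}(\alpha,\alpha')\le\xi\gamma\}\le o(1)+e^h(\xi\gamma)^{d-1}\to0.\tag{8}$$

Put $q(x)=\mathbb P(x\in R\mid\text{data})$. Then $\mathbb E\int q\,dP=\tau$, whereas (6) and (8) give
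$$\mathbb E\int q^2\,dP=\mathbb EP(R_\alpha\cap R_{\alpha'})=o(\tau).\tag{9}$$

The same two statements hold with $P_n$ in place of $P$. The first is immediate. For the second, let $q_{-i}$ be the posterior probability computed without observation $i$. The proof of (9) applies to $n-1$ observations, so
$$\mathbb E\{q_{-i}(X_i)\mid X_i\in R\}=\tau^{-1}\mathbb Eq_{-i}(X_i)^2\to0.$$
The odds of $q(X_i)$ equal those of $q_{-i}(X_i)$ multiplied by $e^{\theta Y_i-\theta^2/2}$. Given $X_i\in R$, this factor is bounded in probability, because $\theta\le b$. Consequently,
$$\mathbb Eq(X_i)^2=\tau\,\mathbb E\{q(X_i)\mid X_i\in R\}=o(\tau).$$

Thus, for $Q\in\{P,P_n\}$ and every estimator $R^\circ$,
$$\mathbb EQ(R^\circ\triangle R)\ge\mathbb E\int q(1-q)\,dQ=(1-o(1))\tau.$$

It remains to allow for complements in the loss. Given $\hat R$, let $R^\circ$ be whichever of $\hat R,\hat R^{\mathrm c}$ has $Q$-mass at most $1/4$, and let $R^\circ=\emptyset$ if neither does. When $Q(R)\le1/8$, the loss of $\hat R$ is at least $Q(R^\circ\triangle R)$. Finally, $\mathbb P\{Q(R)>1/8\}\le C\tau/n$ by Chebyshev's inequality. ∎

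*Proof of Theorem 2(b).* Write $\tau=P(R)$ and $\Delta(A)=P(A\triangle R)$. Choose $R_0\in\mathcal N$ with $\Delta(R_0)\le b\eta$. For real $s$, direct calculation gives
$$\mathbb Ee^{s\{\ell(A)-\ell(R)\}}=\bigl\{1+\Delta(A)(e^{-s(1-s)\theta^2/2}-1)\bigr\}^n,\qquad \mathbb Ee^{\ell(A)}\le e^{CNP(A\cap R)}.\tag{10}$$
The Cauchy–Schwarz inequality and the cases $s=\pm1/2$ yield
$$\mathbb P(\check R=A)\le\mathbb Ee^{\{\ell(A)-\ell(R_0)\}/4}\le e^{Cd-cN\Delta(A)}.\tag{11}$$

For a constant $K\ge1$ chosen below, call $A$ *near* if $P(A\cap R)\ge\Delta(A)/K$, and *far* otherwise. A far disc has mass at most $2\Delta(A)$. Since $\mathcal N$ is $\eta/b$-separated for $P$, Proposition 5(c) shows that, for $t\ge\eta$,
$$|\{A\in\mathcal N\text{ far}:\Delta(A)\le t\}|\le(Ct/\eta)^de^{H_*}.\tag{12}$$
We bound four contributions to $\mathbb E\Delta(\tilde R)$.

**Near discs.** For $i\ge1$, Proposition 5(c) gives at most $(C_K2^i)^d$ near discs with $2^{i-1}\eta<\Delta(A)\le2^i\eta$. By (11), one of them is selected with probability at most $\min[1,\exp\{d(C_K+i-c2^{i})\}]$. Summing over $i$, near discs contribute at most $C_K\eta$.

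**Far discs with $\Delta(A)>C_0\tau_*$.** Let $t=2^iC_0\tau_*$ with $i\ge1$. By (11) and (12), a far disc with $t/2<\Delta(A)\le t$ is selected with probability at most
$$\exp\{H_*+d\log(CNt/d)-cNt/2\}\le e^{-cNt/4}.$$
The inequality holds for a large constant $C_0$, depending only on $b$, and all large $n$, because $Nt\ge4C_0H_*$ and $H_*/d\to\infty$. These discs have total probability $o(1)$ and contribute at most $C/N$.

**Far discs with $\Delta(A)\le C_0\tau_*$.** By (12), their number is at most $(CH_*/d)^de^{H_*}=e^{(1+o(1))H_*}$. By (10), each passes the threshold with probability at most
$$\exp\{-(1+\kappa/2)H_*+CH_*/K\}.$$
Choose $K$ so that $C/K\le\kappa/8$. The probability that any passes is eventually at most $e^{-\kappa H_*/4}$. Their contribution is therefore at most $C_\kappa/N$.

**The empty output.** This contributes at most $\tau$. If $\tau\ge(1+\kappa)\tau_*$, then $\ell(R_0)$ has mean at least $(N\tau-bd)/2$ and variance at most $CN\tau$. Chebyshev's inequality gives $\mathbb P(\tilde R=\emptyset)\le C_\kappa/(N\tau)$, so the contribution is then at most $C_\kappa/N$.

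Adding these bounds and using $L(\tilde R,R)\le\Delta(\tilde R)$ proves (b). ∎

*Proof of Theorem 2(c).* The type II error was bounded in the last case above. Under no change we may take $P(R)=0$. Every disc of positive mass is then far, so the second and third cases bound the type I error.

For the lower bound, keep the notation of the proof of (a), and let $\mathbb E_0$ denote expectation under pure noise. Put
$$Z=\int e^{\ell(R_\alpha)}\mathbb 1\{\ell(R_\alpha)\le h\}\,\lambda(d\alpha).$$
By (7), $\mathbb E_0Z\to1$. For independent uniform centres $\alpha,\alpha'$, write $\phi=\mathrm{Geo}(\alpha,\alpha')$ and $\omega=P(R_\alpha\cap R_{\alpha'})/\tau$. By (10),
$$\mathbb E_0Z^2-1\le\mathbb E\{\min(e^h,e^{CH_*\omega})-1\}.$$
Fix a large $\xi$, and fix $\phi_1<\pi/2$ with $\zeta:=\tan^2(\phi_1/2)>1/(1+\kappa)$. Note that $\gamma\to0$. We split the expectation into four ranges.

- The range $\phi\le\xi\gamma$ contributes $o(1)$, as in (8).
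- The range $\xi\gamma<\phi\le\sqrt\gamma$ has probability at most $e^{-H_*/3}$. For large $\xi$, (6) gives $C\omega\le1/4$ there, so its contribution is $o(1)$.
- For $\sqrt\gamma<\phi\le\phi_1$, (6) gives $CH_*\omega\le Cd\log(1/\gamma)e^{-1/(64\gamma)}\le d\gamma$. The contribution is at most $(e^{d\gamma}-1)\sin^{d-1}\phi_1$, which tends to zero uniformly in $d$.
- For $\phi>\phi_1$, let $r$ be the radius of a disc of $\lambda$-mass $b\tau$. Lemma 6 and the inequality $\cot^2r\ge\log(1/\sin^2r)$ give $\omega\le b^2(\sin^{d-1}r)^\zeta\le\eta^{\zeta-o(1)}$. Also $H_*\le\eta^{-1/(1+\kappa)-o(1)}$ by (3). Hence $H_*\omega\to0$ uniformly on this range.

Thus $Z\to1$ in $L^2$. The untruncated likelihood ratio of the mixture is at least $Z$ and has mean one, so it tends to one in $L^1$. The total variation distance between the mixture and pure noise therefore tends to zero. ∎

### A.2 Proof of Theorem 3

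The denominator in the theorem is asymptotic to $2H_n$.

**Upper bound.** The set $\Psi=\{\psi_A:A\in\overline{\mathcal S}\}$ is symmetric, since the complement of a trace is again a trace. For $v_A,v_B>0$,
$$\|\psi_A-\psi_B\|^2\le4P_n(A\triangle B)/v_A.\tag{13}$$
By symmetry, it suffices to cover the vectors with $P_n(A)\le1/2$.

Put $t_0=32d/n$. By Proposition 5(a) with $\delta=1/n$, the expected number of traces with $P_n(A)\le t_0$ is at most $C^de^{H_n}$. Divide the remaining discs into the classes $t/2<P_n(A)\le t$, where $t=2^jt_0\le1$. In such a class $v_A\ge t/4$. By (13), a maximal $\delta^2t/16$-separated family gives a Euclidean $\delta$-cover of the class.

Proposition 5(a) thus bounds the covering number $J(\delta)$ of $\Psi$ by
$$\mathbb EJ(\delta)\le\log(n/d)\,e^{H_n}(C/\delta)^{2d},\qquad0<\delta\le1.$$

Take $\delta=d/H_n\to0$. By Markov's inequality, $\log J(\delta)\le(1+o_{\mathbb P}(1))H_n$. Conditionally on the design, a Gaussian union bound shows that the maximum over a minimal cover is at most $(1+o_{\mathbb P}(1))\sqrt{2H_n}$. By Dudley's and Jensen's inequalities, the approximation error satisfies
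$$\mathbb E\sup_{\psi,\psi'\in\Psi:\,\|\psi-\psi'\|\le\delta}\langle\psi-\psi',\varepsilon\rangle\le C\int_0^\delta\sqrt{\log\mathbb EJ(x)}\,dx=o(\sqrt{H_n}).$$

**Lower bound.** Let $\tau=H_n\log(n/d)/n$. By (3), $\tau\to0$ and $H(\tau)\sim H_n$. Use the discs $R_\alpha$ and the angle $\gamma$ from (6), and fix $\xi>0$.

A maximal $\xi\gamma$-separated set of centres has at least
$$M=\lceil(\xi\gamma)^{-(d-1)}\rceil=e^{(1+o(1))H_n}$$
elements. Keep $M$ of them. Since $n\tau/\log M\to\infty$, Bernstein's inequality and a union bound give $|P_n-P|=o_{\mathbb P}(\tau)$ uniformly over these discs and their pairwise intersections.

Given the design, their CUSUM statistics are standard normal variables. By (6), their correlations are at most $e_\xi+o_{\mathbb P}(1)$, where $e_\xi=b^2e^{-\xi^2/64}$. For large $\xi$, Slepian's inequality shows that their maximum is at least $(1-o_{\mathbb P}(1))\{2(1-e_\xi)H_n\}^{1/2}$. Letting $\xi\to\infty$ completes the proof. ∎

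### A.3 Proof of Theorem 4

In both parts $n\tau/d\to\infty$. In (a), this follows from (2) and (3). Also $\tau\le1-1/(2b)$. We work on the design event $\Omega=\{|P_n(R)-\tau|\le\tau/(4b)\}$, whose probability tends to one. On this event $c\tau\le v_R\le C\tau$.

Put $\rho_A=\langle\psi_A,\psi_R\rangle$. Then
$$\mathcal T_A(Y)=\sqrt{Nv_R}\,\rho_A+\mathcal T_A(\varepsilon),\qquad v_R=(1+o_{\mathbb P}(1))\tau(1-\tau).\tag{14}$$

**Step 1: discs correlated with $R$.** Fix $\rho\in(0,1)$ and let $\mathcal G=\{A\in\overline{\mathcal S}:\rho_A\ge\rho\}$. The empirical covariance of the two indicators satisfies
$$\rho_A\sqrt{v_Av_R}\le\min\{v_A,\ P_n(A\cap R),\ P_n(R)P_n(A^{\mathrm c})\}.$$
It follows that, for some $K$ depending on $\rho$ and $b$, every $A\in\mathcal G$ has
$$v_A\ge\tau/K,\qquad P_n(A\cap R)\ge\tau/K,\qquad P_n(A\triangle R)\le K\tau.\tag{15}$$

Apply Proposition 5(b) with $K^2$ in place of $K$. Together with (13), Dudley's inequality and Jensen's inequality, it gives
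$$\mathbb E\Bigl[\mathbb 1_\Omega\sup_{A\in\mathcal G:\,P_n(A\triangle R)\le t}|\mathcal T_A(\varepsilon)-\mathcal T_R(\varepsilon)|\Bigr]\le C_\rho\sqrt{dt/\tau}\tag{16}$$
for $32K^2d/n\le t\le\min(1,K\tau)$. By (15), the bound extends to all larger $t$.

The least squares fit of $\mathbb 1_R$ on $\mathbb 1_A$ and a constant has mean squared residual $v_R(1-\rho_A^2)$. For $A\in\mathcal G$ its slope is positive, so rounding the fit at $1/2$ gives the indicator of $\emptyset$, $A$ or the whole sphere. Hence
$$4v_R(1-\rho_A^2)\ge\min\{P_n(A\triangle R),P_n(R),P_n(R^{\mathrm c})\}.$$
Using (15), we obtain
$$1-\rho_A\ge c_\rho P_n(A\triangle R)/\tau,\qquad A\in\mathcal G.\tag{17}$$

**Step 2: proof of (a).** Let $\hat A\in\overline{\mathcal S}$ have the trace of $\hat R_{\mathrm C}$ or its complement, chosen so that $\mathcal T_{\hat A}(Y)\ge0$. Then $\mathcal T_{\hat A}(Y)\ge\mathcal T_R(Y)$, so
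$$\sqrt{Nv_R}\,(1-\rho_{\hat A})\le\mathcal T_{\hat A}(\varepsilon)-\mathcal T_R(\varepsilon).\tag{18}$$
Theorem 3 now gives $\rho_{\hat A}\ge1-(1+\kappa)^{-1/2}-o_{\mathbb P}(1)$. For a suitable $\rho$ depending on $\kappa$, we therefore have $\hat A\in\mathcal G$ with probability tending to one.

By (16)–(18) and Markov's inequality,
$$\mathbb P\{\Omega,\ \hat A\in\mathcal G,\ t/2<P_n(\hat A\triangle R)\le t\}\le C_\kappa\sqrt{\eta/t}.$$
As $\eta\ge d/(b^2n)$, this applies to $t=2^ix\eta$ for every $i\ge1$ and every large constant $x$. Summing over $i$ gives
$$\limsup_n\mathbb P\{L_n(\hat R_{\mathrm C},R)>x\eta\}\le C_\kappa x^{-1/2},$$
which proves (a).

**Step 3: proof of (b).** For any fixed $\rho\in(0,1)$, (14), (16) and the symmetry of $\Psi$ give
$$\sup_{A:|\rho_A|\ge\rho}|\mathcal T_A(Y)|\le\sqrt{Nv_R}+O_{\mathbb P}(\sqrt d)\le\{\sqrt{1-\kappa}+o_{\mathbb P}(1)\}\sqrt{2H_n}.$$
By Anderson's inequality, conditionally on the design, $\max_A|\mathcal T_A(Y)|$ is stochastically at least as large as $\max_A|\mathcal T_A(\varepsilon)|$. Theorem 3 therefore implies that $\rho_{\hat R_{\mathrm C}}\to0$ in probability.

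For any set $A$, put $x=P_n(A)P_n(R^{\mathrm c})$ and $y=P_n(A^{\mathrm c})P_n(R)$. Then
$$P_n(A\triangle R)=x+y-2\rho_A\sqrt{xy}\ge(1-|\rho_A|)\min\{P_n(R),P_n(R^{\mathrm c})\}.$$
Applying this to $\hat R_{\mathrm C}$ and its complement proves (b). ∎

## Appendix B. Ancillary results

For $p\in(0,1/2]$, let $r\in(0,\pi/2]$ be the radius of a disc of $\lambda$-mass $p$. Define
$$g(p)=1+\sqrt d\cos r,\qquad\gamma(p)=\frac{\sin r}{g(p)}.$$

**Lemma 6.** *There are universal constants $c,p_0>0$ for which the following statements hold.*

*(a) We have $p\le\sin^{d-1}r\asymp p\,g(p)$ and $g(p)^2\asymp\min\{d,\log(e/p)\}$. As $p\to0$, uniformly in $d$,*
$$(d-1)\log\{1/\gamma(p)\}\sim H(p).$$

*(b) If two discs $A,B$ of $\lambda$-mass $p$ have centres at distance $\phi<\pi$, then*
$$\lambda(A\cap B)\le p\exp\Bigl\{-\frac{d-1}2\cot^2r\,\tan^2\frac\phi2\Bigr\}.$$
*For $p\le p_0$ and any $\phi\le\pi$, we have $\lambda(A\cap B)\le p\exp\{-\phi^2/(64\gamma(p)^2)\}$.*

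*(c) For any two discs $A,B$ of $\lambda$-mass $p$ with centres at distance $\phi$, we have $\lambda(A\triangle B)\ge cp\min\{1,\phi/\gamma(p)\}$.*

*Proof.* (a) The polar angle of a uniform point has density proportional to $\sin^{d-2}t$. Integrating up to $r$ and substituting $\sin t=\sin r\sin u$ gives
$$p=\frac12\sin^{d-1}r\;\mathbb E\frac U{\sqrt{U^2+(1-U^2)\cos^2r}},\tag{19}$$
where $U$ is the absolute value of one coordinate of a uniform point. The denominator lies between $\max(U,\cos r)$ and $U+\cos r$. Moreover, $\mathbb EU^2=1/d$ and $\mathbb EU^4\le3/d^2$. The Jensen and Paley–Zygmund inequalities show that the expectation is of order $1/g(p)$. It is also at most one, which proves the first claim.

With $z=\sqrt d\cos r$, we therefore have
$$\log(e/p)=-\tfrac{d-1}2\log(1-z^2/d)+\log(1+z)+O(1).$$
The first term is at least $z^2/4$, and is at most $z^2$ when $z^2\le d/2$. Since $z^2\le d$, the estimate for $g(p)$ follows. Consequently,
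$$(d-1)\log\{1/\gamma(p)\}=\log(1/p)+\tfrac d2\log\min\{d,\log(e/p)\}+O(d).$$
This differs from $H(p)$ by at most $d\log\{1+H(p)/d\}+O(d)$, which is $o(H(p))$ by (3).

(b) The intersection lies in the disc centred at the midpoint whose radius $r'$ satisfies $\cos r'=\cos r/\cos(\phi/2)$. It is empty if this ratio exceeds one. The expectation in (19) increases with $r$, so the mass of this disc is at most
$$p\,(\sin r'/\sin r)^{d-1}=p\{1-\cot^2r\tan^2(\phi/2)\}^{(d-1)/2}.$$
This proves the first bound.

If $z<1$, then $\sin^{d-1}r\ge e^{-1/2}$, so (a) gives $p>p_0$ for a universal $p_0\in(0,1/2)$. Thus $p\le p_0$ implies $\sqrt d\cot r\ge1/(2\gamma(p))$, which gives the second bound.

(c) The function $D(\phi)=\lambda(A\triangle B)$ is subadditive by the triangle inequality. It is also nondecreasing, as one sees by reflecting in the bisector of two possible centres of $B$. Hence $D(\phi)\ge D(\phi_0)/\lceil\phi_0/\phi\rceil$ for $\phi,\phi_0\in(0,\pi]$.

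If $p\le p_0$, take $\phi_0=\gamma(p)$ and use (b). Otherwise $\gamma(p)\asymp1$ by (a), and we take $\phi_0=\pi$, for which $D(\pi)=2p$. ∎

**Lemma 7.** *Draw $d$ independent points from $P$, and choose by a fair coin one of the two discs whose boundary passes through them. Let $\nu$ be its law. For $R\in\mathcal S$ and $s,t>0$, with $C$ depending only on $b$:*

*(a) $\nu\{B:P(B)\le t\}\le(Ct)^de^{H(t)}$;*

*(b) $\nu\{B:P(B\triangle R)\le t,\ P(B\cap R)\ge s\}\le(Ct)^d(1+t/s)^d$.*

*Proof.* The joint density of the $d$ points with respect to $\lambda^{\otimes d}$ is at most $b^d$. Masses under $P$ and $\lambda$ agree up to a factor $b$. We may therefore assume that $P=\lambda$.

By Miles' formula [10] (see also [3]), the distance from the origin to the hyperplane through $d$ independent uniform points of $\mathbb S^{d-1}$ has density proportional to $(1-\beta^2)^{(d^2-2d-1)/2}$ on $[0,1]$. Hence the radius of $B$ has density proportional to $\sin^{d^2-2d}r$ on $[0,\pi]$, with normalising constant at most $Cd$. By rotation invariance, its centre is uniform and independent of its radius.

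Changing variables, the density $f$ of $\lambda(B)$ is at most $Cd\sin^{(d-1)(d-2)}r$ at the mass corresponding to radius $r$. For $p\le1/2$, put $F(p)=\sup_{p'\le2p}f(p')$. Since $g$ is nonincreasing, Lemma 6(a) gives
$$F(p)\le C^d\{p\,g(p)\}^{d-2},\qquad F(p)\gamma(p)^{d-1}\le C^dp^{d-1}.\tag{20}$$

(a) For $t\le1/2$, the probability is at most
$$tF(t)\le C^dt^{d-1}\{\log(e/t)\}^{d/2}=(Ct)^de^{H(t)}.$$
For $t>1/2$ the claim is trivial.

(b) Write $\tau=\lambda(R)$. We may assume that $s\le\tau$. Let $c_1>0$ be a sufficiently small universal constant.

Suppose first that $t\le c_1\tau$. Then $|\lambda(B)-\tau|\le t$, and the disc of mass $\tau$ concentric with $B$ differs from $R$ by mass at most $2t$. By Lemma 6(c), the two centres are within distance $Ct\gamma(\tau)/\tau$. Using (20), the probability is at most
$$2tF(\tau)\{Ct\gamma(\tau)/\tau\}^{d-1}\le(Ct)^d.$$

Suppose next that $t>c_1\tau$, and put $p=t+\tau\le Ct$. The claim is trivial if $p>p_0$. Otherwise, enlarge both $B$ and $R$ concentrically to mass $p$. Their intersection still has mass at least $s$. By Lemma 6(b), their centres are within distance $8\gamma(p)\sqrt{\log(p/s)}\le8\gamma(p)p/s$. Using (20) again, the probability is at most
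$$pF(p)\{8\gamma(p)p/s\}^{d-1}\le(Ct)^d(1+t/s)^d.\qquad∎$$
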